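\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vol}{\operatorname{vol}}

\title{No Traps at Infinity: Global Convergence of Cross-Entropy Gradient Flow in Deep Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The implicit bias theory of cross-entropy (CE) training starts at a time when the network already fits the data. With three or more layers it is unclear that such a time comes, even for linear activations: the flow can approach a degenerate saddle, or escape to infinity with positive loss. We prove that these failures have measure zero. For linear networks with $L$ layers, $K$ classes and width greater than $(L-1)(K-1)$, CE gradient flow approaches the infimum of the loss on every dataset, from almost every initialization. The initialization need not be small, balanced or spectral. In the balanced unconstrained features model with $L\geq3$, we deduce that neural collapse occurs from almost every initialization if and only if $K\leq3$. The main new tool is a saddle avoidance theorem that applies to divergent trajectories and needs no negative curvature. Its proof uses a recent non-oscillation theorem for definable potentials as a black box.
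\end{abstract}

\section{Introduction}

\subsection{Motivation}

Neural collapse (NC) is the tendency of trained classifiers to send each class to one vertex of a regular simplex \cite{papyan}. Garrod, Keating and Thrampoulidis \cite{gkt} derived it from CE gradient flow in the two-layer unconstrained features model (UFM). Their analysis assumes a Hadamard initialization, which is a set of measure zero. They name deep UFMs and general linear networks as the next targets, and they point out that limiting optimality conditions do not say whether a trajectory gets stuck.

Depth makes this question basic. The theorems of Lyu and Li \cite{lyuli} and of Ji and Telgarsky \cite{jt} describe training once the loss has dropped below a fixed threshold. They do not show that it drops. We therefore ask: \emph{does CE gradient flow on a deep linear network fit the data from almost every initialization?}

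There are two obstacles. With three or more layers, the loss has saddles without negative curvature \cite{kawaguchi}, so strict saddle avoidance \cite{lee} is insufficient. In addition, CE trajectories are unbounded. The weights that separate some classes may diverge while other classes stay confused. Such a trajectory has no limit point around which to linearize.

\subsection{Contributions}

\textbf{Global convergence.} CE gradient flow on a deep linear network approaches the optimal loss from almost every initialization (Theorem~\ref{thm:ce}). The required width is independent of the sample size and the input dimension. This removes the separation assumption from the implicit bias theory of these networks. It is a case of a general result (Theorem~\ref{thm:main}) that also covers deep matrix completion and sensing.

\textbf{Saddle avoidance without a limit point.} We show that almost every trajectory respects a constraint only in directions whose growth rate permits it (Theorem~\ref{thm:avoid}). In particular, a quantity can decay polynomially only along contracted directions. Flat directions can therefore play the role of negative curvature.

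\textbf{Neural collapse at depth.} In the deep UFM, within-class variability vanishes in every layer from almost every initialization. The simplex geometry appears almost surely for $K\leq3$, and fails on an open set for every $K\geq4$ and $L\geq3$ (Theorem~\ref{thm:nc}).

\section{Background}

We are given inputs $x_i\in\R^{d_0}$ with labels $y_i\in\{1,\dots,K\}$, where $K\geq2$. A linear network of depth $L\geq2$ and width $d$ has parameters $\theta=(W_1,\dots,W_L)$. Here $W_1\in\R^{d\times d_0}$, $W_L\in\R^{K\times d}$, and the other layers are $d\times d$. Write $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity. The margins and the loss are
\[
\mu_{ic}=(e_{y_i}-e_c)^TW_{L:1}x_i,\qquad \cL(\theta)=\sum_i\log\Big(1+\sum_{c\neq y_i}e^{-\mu_{ic}}\Big).
\]
We study the flow $\dot\theta=-\nabla\cL(\theta)$. ``Almost every'' refers to Lebesgue measure. For any loss that depends on the layers only through their product, differentiation shows that
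\begin{equation}\label{eq:cons}
W_{j+1}^TW_{j+1}-W_jW_j^T\quad\text{is constant in time \cite{arora}.}
\end{equation}

\paragraph{Unconstrained Features Models.} The deep UFM is the case $x_i=e_i$. The columns of $H_j=W_{j:1}$ are the features of layer $j$. We take $n$ samples per class, in class order, and put $S=I_K-\frac1K1_K1_K^T$.

\begin{definition}[\textbf{Deep Neural Collapse}]
A network has \emph{variability collapse} if, in each $H_j$, columns of the same class coincide. It has \emph{deep NC} if $W_{L:1}\propto S\otimes1_n^T$, $W_LW_L^T\propto S$, and $H_j^TH_j\propto S\otimes1_n1_n^T$ for every $j$, with positive constants.
\end{definition}

\paragraph{The Terminal Phase.} The max-margin problem is
\begin{equation}\label{eq:mm}
\min_\theta\ \tfrac12\|\theta\|^2\quad\text{subject to }\mu_{ic}\geq1\text{ for all }i\text{ and }c\neq y_i.
\end{equation}

\begin{fact}[{\cite[Appendix G]{lyuli}}]\label{fact:ll}
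Suppose $\cL(\theta(t_0))<\log2$. Then $\tilde\gamma=-\log(e^{\cL}-1)/\|\theta\|^L$ is nondecreasing for $t\geq t_0$, the loss tends to zero, and every limit point of $\theta/\|\theta\|$ is a positive multiple of a KKT point of \eqref{eq:mm}.
\end{fact}

\paragraph{Definable Functions.} ``Definable'' means definable, with real parameters, in the o-minimal structure $\R_{\exp}$ \cite{wilkie}. Polynomials, $\exp$, $\log$ and singular values are definable. We use cell decomposition and definable choice \cite{vdd}, and the following two results.

\begin{fact}[Quasi-convex decomposition \cite{kp}]\label{fact:kp}
Every definable family of sets $A_t\subset\R^p$ is a finite union of definable families $A_t^j$ with the following property. Any $u,v\in A_t^j$ are joined in $A_t^j$ by a piecewise $C^1$ path of length at most $M|u-v|$, where $M$ depends only on $p$.
\end{fact}

\begin{fact}[Non-oscillation \cite{nodef}]\label{fact:no}
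Let $F:\R^p\to\R$ be definable and $C^2$. Let $y(t)$ solve $\dot y=-\nabla F(y)$ and converge as $t\to\infty$. For each definable set $A$, either $y(t)\in A$ for all large $t$, or $y(t)\notin A$ for all large $t$.
\end{fact}

Fact~\ref{fact:no} is the non-oscillation conjecture of Kurdyka and Moussu for definable potentials, which is the subject of the recent preprint \cite{nodef}. The wording of this special case is ours. We have not checked it against the full text of that preprint, nor verified its proof. It enters only through Lemma~\ref{lem:hardy}. Without it, our theorems hold among the trajectories that satisfy the conclusion of that lemma.

\section{Global Convergence}

\begin{definition}[\textbf{Admissible Function}]
A function on a Euclidean space is \emph{admissible} if it is smooth, definable and bounded below, and each of its derivatives grows at most polynomially.
\end{definition}

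In the next theorem the last layer has $m$ rows. The vector $\psi$, which may be absent, holds any other trained parameters.

\begin{theorem}\label{thm:main}
Let $\ell(W,\psi)$ be admissible, with $W\in\R^{m\times d_0}$ and $\nabla_W^2\ell$ bounded. Let $L\geq2$ and $d>(L-1)m$. For almost every initialization, gradient flow on $\ell(W_{L:1},\psi)$ satisfies
\[
\|\nabla_W\ell(W_{L:1}(t),\psi(t))\|\leq t^{-1/2+o(1)}.
\]
If $\psi$ is absent and $\ell$ is convex, then $\ell(W_{L:1}(t))\to\inf\ell$.
\end{theorem}

The gradient here is taken with respect to the product. So the additional stationary states created by factorization are almost never approached, whether they are finite or at infinity. The loss need not have a minimizer or bounded sublevel sets. For example, the theorem applies to matrix completion, where the factors can diverge \cite{razin}.

\begin{theorem}\label{thm:ce}
Let $L\geq2$ and $d>(L-1)(K-1)$. For every dataset and almost every initialization, $\cL(\theta(t))\to\inf\cL$. If the data are linearly separable, then $\cL(\theta(t))\to0$, and $\theta/\|\theta\|$ converges to a positive multiple of a KKT point of \eqref{eq:mm}.
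\end{theorem}

The conclusion holds with probability one for Gaussian initialization of any variance. Some exceptional set is necessary. For instance, a network with only one nonzero unit in each hidden layer keeps that form, so it never fits three classes in the UFM.

\section{Saddle Avoidance for Divergent Trajectories}

\subsection{Growth Exponents}

Let $f:\R^p\to\R$ be admissible, and let $\dot x=-\nabla f(x)$. Since $\int|\dot x|^2dt\leq f(x(0))-\inf f$, the trajectory exists for all $t\geq0$ and $|x(t)|=O(\sqrt t)$. An inversion extends Fact~\ref{fact:no} to it; see Appendix~\ref{app:hardy}.

\begin{lemma}\label{lem:hardy}
The curve $(x(t),t)$ is eventually inside or eventually outside each definable set.
\end{lemma}

Let $\mathcal H_x$ be the set of germs at $t=\infty$ of definable functions of $(x(t),t)$. The curve eventually stays in one cell of any $C^1$ cell decomposition. Hence each germ is $C^1$, has its derivative in $\mathcal H_x$, and has constant sign. In particular, each has a limit in $[-\infty,\infty]$.

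A prime will denote differentiation in $s=\log t$. Applying the last observation to $h'$ and $h'/h$ gives, for $h\in\mathcal H_x$ and large $t$,
\begin{equation}\label{eq:hardy}
h\text{ bounded}\ \Longrightarrow\ h'\to0,\qquad\qquad t^{-q}\leq|h|\leq t^q\ \Longrightarrow\ |h'|\leq(q+1)|h|.
\end{equation}
Thus $|x'|=O(\sqrt t)$ as well.

Choose definably the eigenvalues $\chi_1(t)\geq\dots\geq\chi_p(t)$ and orthonormal eigenvectors $v_i(t)$ of $-t\nabla^2f(x(t))$. They have limits $\chi_i\in[-\infty,\infty]$ and $v_i$. We call the $\chi_i$ \emph{growth exponents}, because the linearized flow is $\delta'=-t\nabla^2f\,\delta$.

\subsection{Constraints Must Be Compatible with Growth}

\begin{theorem}\label{thm:avoid}
Let $f$ be admissible.
\begin{enumerate}
\item[(a)] For almost every initialization, $\chi_1\leq1/2$.
\item[(b)] Fix $\gamma\in\R$ and a definable $C^1$ function $g$ on an open set $O$. The following holds for almost every initialization. If $x(t)\in O$ and $|g(x(t))|\leq t^\gamma$ for large $t$, and $\nabla g(x(t))\to\nu\in\R^p$, then
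\[
\nu\cdot v_i=0\quad\text{whenever }\chi_i>\gamma.
\]
\end{enumerate}
\end{theorem}

The two parts work together in the proof of Theorem~\ref{thm:main}. If many singular values of a middle layer decayed polynomially, some decaying direction would leave the loss unchanged. Part (b) forbids this. The middle layers therefore keep a spare channel, through which the first and last layers turn any remaining gradient into negative curvature. Part (a) bounds that curvature.

\section{Implicit Bias and Neural Collapse}

\begin{theorem}\label{thm:nc}
Consider the deep UFM with $d>(L-1)(K-1)$, and the limiting direction of CE gradient flow.
\begin{enumerate}
\item[(a)] For almost every initialization, it separates the data and has variability collapse.
\item[(b)] If $K\leq3$, it has deep NC for almost every initialization.
\item[(c)] If $K\geq4$ and $L\geq3$, it has deep NC on a nonempty open set of initializations, and a logit matrix of rank two on another.
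\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:nc}. Thus fitting and variability collapse hold almost surely at any depth, while the geometry of four or more class means depends on the initialization. The low-rank bias behind (c) is known \cite{sukenik,gkt2}. We include (c) to show that the range of $K$ in (b) is sharp.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:avoid}}

We sort trajectories into countably many classes. Within a class, differences of trajectories evolve almost linearly, however far apart the trajectories are. A volume comparison then shows that the exceptional classes are null.

\paragraph{Step 1: A relative energy.} For a trajectory $x$, put
\[
E(s,w)=t\big[f(x(t)+w)-f(x(t))-\nabla f(x(t))\cdot w\big].
\]
Choose $q\geq1$, depending only on $f$, such that $t\|D^2f\|$ and $t\|D^3f\|$ are at most $t^q$ on the ball of radius $2t$, for large $t$. We claim that for all large $t$ and all $|w|\leq t$,
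\begin{equation}\label{eq:drift}
|\partial_sE|\leq(5q+3)\big(|E|+|w|^2+|w||\nabla_wE|\big).
\end{equation}
This is a definable condition on $(x(t),t,w)$. If the claim fails, Lemma~\ref{lem:hardy} and definable choice give $w\in\mathcal H_x^p$ that violates \eqref{eq:drift} for all large $t$. Write $w=r\omega$ with $r>0$ and $|\omega|=1$, and put $B=E(s,w(s))/r^2$. The chain rule gives
\[
\frac{\partial_sE}{r^2}=B'-\frac{\nabla_wE\cdot\omega'}{r}-\frac{r'}{r}\cdot\frac{w\cdot\nabla_wE-2E}{r^2}.
\]
Since $|B|\leq t^q$, \eqref{eq:hardy} gives $|B'|\leq(q+1)(1+|B|)$. It also gives $\omega'\to0$. If $r\geq t^{-2q}$, then $|r'/r|\leq2q+1$. Otherwise, Taylor's formula bounds the last term by $t^q|r'|\leq2|(\sqrt r)'|\to0$. In both cases $w$ satisfies \eqref{eq:drift}, a contradiction.

\paragraph{Step 2: Countably many classes.} Let $\Gamma_t=\{(u,-t\nabla f(u)):u\in\R^p\}$. Its tangent plane at $(x,x')$ converges to the plane $\mathcal T$ spanned by $(v_i,\chi_iv_i)$ for finite $\chi_i$, and by $(0,v_i)$ for infinite $\chi_i$. The standard symplectic form vanishes on $\mathcal T$. We measure the distance between planes by the operator norm of the difference of their orthogonal projections.

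Suppose each trajectory in some set has been assigned a small rational tolerance $\eps>0$. Choose a plane $\mathcal T_0$, from a fixed countable dense set, at distance less than $\eps$ from $\mathcal T$. Apply Fact~\ref{fact:kp}, once for each pair $(\eps,\mathcal T_0)$, to the part of $\Gamma_t$ where the tangent plane is within $\eps$ of $\mathcal T_0$. By Lemma~\ref{lem:hardy}, $(x,x')$ stays in one piece after some integer time $t_0$. Enlarge $t_0$ so that \eqref{eq:drift} and $|x(t)|\leq t/2$ also hold for $t\geq t_0$.

A \emph{class} consists of the trajectories with the same $\eps$, $\mathcal T_0$, piece and $t_0$. There are countably many classes. Fix one, and choose any member as a reference. From now on $\chi_i$, $v_i$ and $\mathcal T$ belong to the reference, and coordinates are taken in the basis $v_i$. Constants $C$ depend only on $f$, on the $\chi_i$, and on the number $\beta$ below. Each trajectory's tolerance is chosen small in terms of its own constants, so any member can serve as the reference.

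Let $x,y$ be any two members. Put $\delta=y-x$, and write $E(s)=E(s,\delta(s))$ for the energy relative to $x$. For $t\geq t_0$, the points $(x,x')$ and $(y,y')$ are joined in $\Gamma_t$ by a path $(u,\zeta)$ of length at most $M(|\delta|+|\delta'|)$. Its unit tangents are within $2\eps$ of $\mathcal T$. Integrating them gives
\begin{equation}\label{eq:rel}
\begin{aligned}
|\delta_i'-\chi_i\delta_i|&\leq C\eps(|\delta|+|\delta'|)&&\text{if $\chi_i$ is finite},\\
|\delta_i|&\leq C\eps(|\delta|+|\delta'|)&&\text{if $\chi_i$ is infinite}.
\end{aligned}
\end{equation}
The path integrals $\int(\zeta-x')\cdot du=-E$ and $\int(u-x)\cdot d\zeta$ have sum $\delta\cdot\delta'$. Their difference is a double integral of the symplectic form over pairs of tangents. It is therefore at most $C\eps$ times the squared length. Hence
\begin{equation}\label{eq:trap}
\big|E+\tfrac12\delta\cdot\delta'\big|\leq C\eps(|\delta|^2+|\delta'|^2).
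\end{equation}
Since $\delta'=-\nabla_wE$, the bounds \eqref{eq:drift} and \eqref{eq:trap} give, for small $\eps$,
\begin{equation}\label{eq:energy}
E'=-|\delta'|^2+\partial_sE\leq-\tfrac34|\delta'|^2+C|\delta|^2.
\end{equation}

\paragraph{Step 3: Differences evolve almost linearly.} Fix $\beta>1/2$ different from every $\chi_i$, and a time $s\geq\log t_0$. Regard $\delta$ as a function of the elapsed logarithmic time $\tau\geq0$, and put
\[
\|h\|^2=\int_0^\infty e^{-2\beta\tau}|h|^2d\tau,\qquad
D(s)=|\delta(s)|+\sqrt{\max(E(s),0)},\qquad
z(\tau)=\sum_{-\infty<\chi_i<\beta}e^{\chi_i\tau}\delta_i(s)v_i.
\]
The number $N=\|\delta\|+\|\delta'\|$ is finite, because $\delta,\delta'=O(\sqrt t)$. By \eqref{eq:trap} and \eqref{eq:energy},
\[
(e^{-2\beta\tau}E)'\leq e^{-2\beta\tau}\big(-\tfrac12|\delta'|^2+C|\delta|^2\big).
\]
Also $e^{-2\beta\tau}E\to0$ by \eqref{eq:trap}. Integration gives $\|\delta'\|^2\leq2E(s)+C\|\delta\|^2$.

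Next apply variation of constants to \eqref{eq:rel}. Integrate from $\tau=0$ for finite $\chi_i<\beta$, and from $\tau=\infty$ for finite $\chi_i>\beta$. Infinite exponents are covered by the second line of \eqref{eq:rel}. Young's convolution inequality yields $\|\delta-z\|\leq C\eps N$. Since $\|z\|+\|z'\|\leq C|\delta(s)|$, we obtain $N\leq CD(s)+C\eps N$. Thus $N\leq CD(s)$.

Finally, apply the inequality $e^{-2\beta\tau}|h(\tau)|^2\leq2\beta\|h\|^2+2\|h\|\|h'\|$ to $h=\delta-z$. We conclude that
\begin{equation}\label{eq:lin}
|\delta(s+\tau)-z(\tau)|\leq C\sqrt\eps\,e^{\beta\tau}D(s)\quad(\tau\geq0),\qquad \|\delta'\|\leq CD(s).
\end{equation}

\paragraph{Step 4: Proof of (a).} For each trajectory with $\chi_1>1/2$, choose $\beta<\chi_1$ as above, and then $\eps$ with $C\sqrt\eps<1/2$. Suppose a class is not null. Take as reference a member $x$ whose initial point has outer density one in the class. The flow is a diffeomorphism onto its image, so this property persists at all times.

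Fix a large time $t$ and a narrow cone around $v_1(t)$. Sufficiently small vectors $\delta$ in this cone satisfy $E(s,\delta)\leq0$ and $|\delta_1|\geq|\delta|/2$. By density, some member $y\neq x$ has $y-x$ of this form. For that pair $D=|\delta|$, and \eqref{eq:lin} at $\tau=0$ gives $|\delta_1|<|\delta|/2$. This is a contradiction.

\paragraph{Step 5: Setup for (b).} Consider the trajectories that violate (b) and have $\chi_1\leq1/2$. For each, fix $i$ with $\chi_i>\gamma$ and $\nu_i\neq0$. Choose $\rho\in(\gamma,\chi_i)$ different from every exponent. Put $J=\{j:\chi_j>\rho\}$ and $k=|J|$, and let $\Pi$ be the projection onto the coordinates in $J$.

Refine the classes by applying Fact~\ref{fact:kp} to $\{u\in O:|\nabla g(u)-\nu_0|<\eps\}$, where $\nu_0$ is a rational vector with $|\nu_0-\nu|<\eps$. Require that, after $t_0$, all members stay in one piece and satisfy $|g|\leq t^\gamma$. Integration along a path in this piece gives
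\begin{equation}\label{eq:constraint}
|\nu\cdot\delta(s)|\leq2e^{\gamma s}+2M\eps|\delta(s)|.
\end{equation}

Take $\beta=1$ and $T\geq1$. On the interval $[s+T-1,s+T]$, let $u\in[0,1]$ be the elapsed time. By \eqref{eq:trap} and \eqref{eq:energy}, $(u^2E)'\leq C|\delta|^2+C\eps|\delta'|^2$ there. Integrate this, and use \eqref{eq:lin} and the bound $|z(\tau)|\leq C|z(T)|$ for $T-1\leq\tau\leq T$. The result is
\begin{equation}\label{eq:smooth}
D(s+T)\leq C_1|\delta(s+T)|+C\sqrt\eps\,e^TD(s),
\end{equation}
with $C_1$ independent of $T$ and $\eps$. Put $C_2=\max\big(2C_1+1,\,2+2\sqrt{|\rho|+1}\big)$.

We choose three constants in order. First, $\kappa\in(0,1)$ is small in terms of $C_1$, $C_2$, $\nu$ and $p$. Second, $T$ is so large that
\begin{equation}\label{eq:T}
e^{(\chi_i-\rho)T}>(6/\kappa)^k,\qquad e^{(\chi_j-\rho)T}\leq\kappa/2\quad(j\notin J).
\end{equation}
Third, $\eps$ is small in terms of $\kappa$ and $T$, with $2M\eps\leq\kappa$.

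Write $\lambda=e^{\rho T}$ and $A=\operatorname{diag}(e^{\chi_jT})_{j\in J}$. A superscript $l$ will denote evaluation at $s_l=s_0+lT$, where $s_0\geq\log t_0$. Then \eqref{eq:lin} and \eqref{eq:smooth} give
\begin{equation}\label{eq:step}
|\Pi\delta^{l+1}-A\Pi\delta^l|\leq\kappa\lambda D^l,\qquad
|(I-\Pi)\delta^{l+1}|\leq\kappa\lambda D^l,\qquad
D^{l+1}\leq C_1|\delta^{l+1}|+\kappa\lambda D^l.
\end{equation}
By continuity, \eqref{eq:constraint} and \eqref{eq:step} also hold on the closure of the class at time $s_0$.

Suppose the class is not null. Choose a reference of outer density one, take $s_0$ large, and let $V$ be the span of its eigenvectors $v_j(e^{s_0})$, $j\in J$. By Fubini's theorem, any small closed ball around the reference contains a compact slice $X^0$ of the closure that is parallel to $V$ and has positive $k$-dimensional volume. Pairs in $X^0$ satisfy $|\delta|\leq2|\Pi\delta|$ and $E\leq(|\rho|+1)|\delta|^2$. Hence $D^0\leq C_2|\Pi\delta^0|$ and $\vol(\Pi X^0)>0$. Let $X^l$ be the image of $X^0$ at time $s_l$.

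\paragraph{Step 6: Volume comparison.} We first bound the volume from below. Suppose $D^l\leq C_2|\Pi\delta^l|$ for all pairs in $X^l$. With $\kappa C_2\leq1/2$, the first inequality in \eqref{eq:step} gives
\[
|A^{-1}\Pi\delta^{l+1}|\geq\tfrac12|\Pi\delta^l|,\qquad\text{and so}\qquad|\Pi\delta^{l+1}|\geq\kappa\lambda D^l.
\]
The other two then give $D^{l+1}\leq(2C_1+1)|\Pi\delta^{l+1}|$. So the supposition holds for all $l$, and $\Pi X^l$ is a $2$-Lipschitz image of $A^{-1}\Pi X^{l+1}$. Therefore
\begin{equation}\label{eq:lower}
\vol(\Pi X^l)\geq(2^{-k}\det A)^l\vol(\Pi X^0).
\end{equation}

For the upper bound, put $r_l=r_0\lambda^l$. Choose $r_0$ so large that $D^0\leq r_0$ on $X^0$ and $2e^{\gamma s_l}\leq\kappa r_l$ for all $l$. We inductively divide $X^l$ into sets in which every pair has $D^l\leq r_l$.

After one step, coordinate $j\in J$ of such a set ranges over an interval of length at most $2e^{\chi_jT}r_l$. For each $j\in J\setminus\{i\}$, cut this interval into at most $3e^{\chi_jT}/(\kappa\lambda)$ parts of length at most $\kappa r_{l+1}$. Within each resulting subset, every coordinate of $\delta^{l+1}$ except the $i$th has absolute value at most $\kappa r_{l+1}$.

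The $i$th coordinate needs no cutting. Indeed, \eqref{eq:constraint} with $\kappa\leq|\nu_i|/2$ gives $|\delta^{l+1}|\leq C_3\kappa r_{l+1}$, where $C_3$ depends only on $\nu$ and $p$. Thus $D^{l+1}\leq(C_1C_3+1)\kappa r_{l+1}\leq r_{l+1}$, which closes the induction. Counting the sets yields
\[
\vol(\Pi X^l)\leq(2r_0)^k\Big((3/\kappa)^k\,e^{-(\chi_i-\rho)T}\det A\Big)^l.
\]
By \eqref{eq:T}, this contradicts \eqref{eq:lower} for large $l$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The function $f=\ell(W_{L:1},\psi)$ is admissible. We need two lemmas.

\begin{lemma}\label{lem:middle}
For almost every initialization and each $2\leq j\leq L-1$, all but at most $m$ singular values of $W_j(t)$ are bounded below by $t^{-o(1)}$.
\end{lemma}

\begin{proof}
Call a singular value \emph{small} if it is eventually at most $t^\gamma$ for some rational $\gamma<0$. By Lemma~\ref{lem:hardy}, every other singular value is at least $t^{-o(1)}$. Suppose $W_j$ has $r>m$ small singular values.

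Let $P$ and $Q$ project onto the right and left singular spaces of the $r$ smallest singular values. Put $F(W_j)=W_jP$. This map is definable and smooth wherever those singular values are separated from the others. Its entries are at most $t^\gamma$ in absolute value along the trajectory, for some rational $\gamma<0$.

In the singular bases, $dF[X]$ equals $X$ on the small diagonal block and vanishes on the other diagonal block. If $\sigma_b$ is small and $\sigma_a$ is not, differentiating the spectral projection gives
\[
dF[X]_{ab}=-\frac{\sigma_b^2X_{ab}+\sigma_a\sigma_bX_{ba}}{\sigma_a^2-\sigma_b^2},\qquad
dF[X]_{ba}=-\frac{\sigma_b^2X_{ba}+\sigma_a\sigma_bX_{ab}}{\sigma_a^2-\sigma_b^2}.
\]
Since $\sigma_b/\sigma_a\to0$, the map $dF$ converges to the orthogonal projection $X\mapsto Q_\infty XP_\infty$. Apply Theorem~\ref{thm:avoid}(b) to the entries of $F$, for the countably many choices of $(j,r,\gamma)$. Outside a null set, the range of this projection is orthogonal to every $v_i$ with $\chi_i\geq0$.

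Since $r>m$, the range of $Q(t)$ contains a unit vector $a$ with $W_{L:j+1}a=0$. Take a unit vector $b$ in the range of $P(t)$, and let $\xi(t)$ be the perturbation $ab^T$ of $W_j$. The product $W_{L:1}$ is constant along this direction. Therefore
\begin{equation}\label{eq:flat}
\sum_i\chi_i(t)\,(\xi(t)\cdot v_i(t))^2=0.
\end{equation}
Every limit point of $\xi(t)$ lies in the range of the limiting projection. By Theorem~\ref{thm:avoid}(a), the terms of \eqref{eq:flat} with $\chi_i\geq0$ thus tend to zero. The remaining squared coordinates have sum tending to one, and their coefficients are eventually below a negative constant. This contradicts \eqref{eq:flat}.
\end{proof}

The second lemma shows that divergent weights do not obstruct the spare channel. By \eqref{eq:cons}, choose $\Delta\geq1$ with $\|W_{j+1}^TW_{j+1}-W_jW_j^T\|\leq\Delta^2$ for all $j$ and $t$. Put $\Theta=(L\Delta)^{L-1}$.

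\begin{lemma}\label{lem:channel}
If $W_Lh=0$ and $h\neq0$, there is a unit vector $b$ with $b\cdot h\geq|h|/2$ and $|W_{L-1:1}^Tb|\leq\Theta$.
\end{lemma}

\begin{proof}
Let $Y$ be the span of the left singular vectors of $W_{L-1:1}$ with singular value greater than $\Theta$. A unit vector $y\in Y$ can be written as $W_{L-1:1}z_0$ with $|z_0|\leq1/\Theta$. Put $z_j=W_{j:1}z_0$ and $\rho_j=|z_j|/|z_{j-1}|$. Then
\[
|z_j|^2=z_{j-1}\cdot W_j^Tz_j\leq|z_{j-1}|\big(|z_{j+1}|+\Delta|z_j|\big),
\]
so $\rho_{j+1}\geq\rho_j-\Delta$. Since $\rho_1\cdots\rho_{L-1}\geq\Theta$, some factor is at least $L\Delta$. Hence $\rho_{L-1}\geq2\Delta$.

From $W_Lh=0$ we get $|W_{L-1}^Th|\leq\Delta|h|$. It follows that $|h\cdot y|\leq\Delta|h||z_{L-2}|\leq|h|/2$. Take $b$ to be the normalized projection of $h$ onto $Y^\perp$.
\end{proof}

Fix a trajectory that satisfies Lemma~\ref{lem:middle} and Theorem~\ref{thm:avoid}(a). Let $P_j$ project onto right singular vectors for the $m$ smallest singular values of $W_j$. The equations
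\[
W_{L:2}a=0,\qquad P_jW_{j-1:2}a=0\quad(2\leq j\leq L-1)
\]
impose at most $(L-1)m<d$ linear conditions, so they have a unit solution $a$. The vector $h=W_{L-1:2}a$ satisfies $W_Lh=0$ and $|h|\geq t^{-o(1)}$. Choose $b$ by Lemma~\ref{lem:channel}.

Write $W=W_{L:1}$ and $G=\nabla_W\ell$, and take unit vectors with $u^TGv=\|G\|$. Let $\xi$ perturb $W_1$ by $av^T$ and $W_L$ by $-t^{-1/2}ub^T$. After a step $\alpha\xi$, the product is
\[
W-\alpha t^{-1/2}\,ub^TW_{L-1:1}-\alpha^2t^{-1/2}(b\cdot h)\,uv^T.
\]
For large $t$ we have $\chi_1(t)\leq1$ and $|\xi|^2\leq2$. If $B$ bounds $\nabla_W^2\ell$, then
\[
-\frac2t\leq\nabla^2f[\xi,\xi]\leq\frac{B\Theta^2}{t}-\frac{|h|\,\|G\|}{\sqrt t}.
\]
This gives $\|G\|\leq t^{-1/2+o(1)}$.

Now let $\ell$ be convex, with $\psi$ absent. We have $\frac{d}{dt}\|W_1\|_F^2=-2\langle G,W\rangle$, so $\liminf\langle G,W\rangle\leq0$. For any fixed $W_*$, convexity gives $\ell(W)\leq\ell(W_*)+\langle G,W-W_*\rangle$. The loss is nonincreasing and $G\to0$, so its limit is at most $\ell(W_*)$. \qed

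\subsection{Proof of Theorem \ref{thm:ce}}

Let the columns of $U$ be an orthonormal basis of $1_K^\perp$. The loss depends on $W_L$ only through $U^TW_L$, and the orthogonal component of $W_L$ stays fixed. As a function of $U^TW_{L:1}$, the loss is convex and admissible, with bounded Hessian. Theorem~\ref{thm:main} applies with $m=K-1$.

For separable data the infimum is zero, so the loss falls below $\log2$. The coordinates of $\theta/\|\theta\|$ converge by Lemma~\ref{lem:hardy}, and Fact~\ref{fact:ll} identifies the limit. \qed

\section{Related Work}

\paragraph{Neural Collapse.} Ji et al.\ \cite{ji} related the two-layer CE UFM to a max-margin problem whose minimizers exhibit NC. Garrod et al.\ \cite{gkt} proved convergence to NC from Hadamard initialization. The closest work on deep CE dynamics is their study of the implicit bias of depth \cite{gkt2}. Low-rank alternatives to deep NC were found by S\'uken\'ik et al.\ \cite{sukenik}. Obtaining negative curvature from a vector in the kernel of a layer is a standard device in the two-layer model \cite{zhu}. Lemmas~\ref{lem:middle} and \ref{lem:channel} make it available at any depth, along almost every trajectory.

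\paragraph{Implicit Bias and Linear Networks.} The results of \cite{lyuli,jt} assume that the data have been separated. The analysis of binary deep linear networks in \cite{jt19} assumes an initial risk no larger than that of the zero predictor. For the square loss with full-rank inputs, trajectories are bounded, and almost sure global convergence was conjectured by Chitour et al.\ \cite{chitour}. Bah et al.\ \cite{bah} proved it for two layers. At greater depth they obtained convergence to a minimizer among matrices of some undetermined rank. Theorem~\ref{thm:main} applies to the square loss under our width condition, but its purpose is to treat losses whose trajectories diverge.

\paragraph{Gradient Trajectories.} Achour et al.\ \cite{achour} use blow-up to prove avoidance of certain non-strict saddles, under a condition on the leading Taylor term. Theorem~\ref{thm:avoid} involves no limiting critical point. Its comparison of volume growth with covering numbers is modeled on the proof of Ruelle's entropy inequality \cite{ruelle}. The curve selection argument in Step~1 follows Kurdyka, Mostowski and Parusi\'nski \cite{kmp}, who also record the non-oscillation conjecture. Recent work on that conjecture appears in \cite{noan,nodef}.

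\section{Conclusion}

At width greater than $(L-1)(K-1)$, depth almost never prevents a linear network from reaching the optimal CE loss. It does affect which separating geometry is selected, once there are four classes.

Three questions remain. We do not know whether width $K$ suffices at every depth, since our proof sets aside $K-1$ directions in each middle layer. Our estimates are asymptotic and give no bound on the time needed to separate the data. Finally, we treat gradient flow only, and an extension to gradient descent would need discrete versions of Lemma~\ref{lem:hardy} and Theorem~\ref{thm:avoid}.

\appendix
\section{Further Proofs}

\subsection{Proof of Lemma \ref{lem:hardy}}\label{app:hardy}

The curve $X(t)=(x(t),t)$ is a gradient trajectory of $f(x)-\tau$, in the variables $X=(x,\tau)$. Choose a bounded $C^2$ semialgebraic function $\varphi$ that is the identity near $[\inf f,f(x(0))]$. Choose another, $\zeta$, that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define $F(0)=0$ and
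\[
F(Y)=\zeta(\tau/|X|)\exp\big(\varphi(f(x))-\tau\big),\qquad\text{where }X=Y/|Y|^2.
\]
On the support of the cutoff, the exponential is $O(e^{-1/(4|Y|)})$. Differentiating twice costs only powers of $1/|Y|$. Hence $F$ is definable and $C^2$ on $\R^{p+1}$. Smoother cutoffs give any finite order of differentiability.

Put $Y(t)=X(t)/|X(t)|^2$, which tends to zero. Since $t/|X(t)|\to1$, near $Y(t)$ the function $F$ is eventually the exponential of $f(x)-\tau$. Inversion is conformal, so $Y$ is a gradient trajectory of $F$ after an increasing change of time. The new time tends to infinity, because a $C^1$ vector field cannot reach an equilibrium in finite time. Inversion preserves definable sets, and Fact~\ref{fact:no} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:nc}}\label{app:nc}

The data are separable, so Theorem~\ref{thm:ce} gives a limiting KKT point for almost every initialization. Let $\lambda_{ic}\geq0$ be its multipliers, and put
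\[
\Lambda=\sum_{i,c}\lambda_{ic}(e_{y_i}-e_c)e_i^T,\qquad Z=W_{L:1},\qquad A=W_{L:2}.
\]
Stationarity reads $W_j=W_{L:j+1}^T\Lambda W_{j-1:1}^T$. It implies $1_K^TW_L=0$ and the balance relations $W_{j+1}^TW_{j+1}=W_jW_j^T$. Consequently,
\begin{equation}\label{eq:bal}
W_LW_L^T=(ZZ^T)^{1/L},\quad H_j^TH_j=(Z^TZ)^{j/L},\quad A^TA=(W_1W_1^T)^{L-1},\quad Z=(ZZ^T)^{1-1/L}\Lambda.
\end{equation}

\textbf{(a)} Column $i$ of $W_1$ satisfies the KKT conditions for minimizing $|h|^2/2$ subject to $(e_{y_i}-e_c)^TAh\geq1$ for all $c\neq y_i$. This problem is strictly convex and depends only on $y_i$. So the columns of each class coincide in $W_1$, and hence in every $H_j$.

\textbf{(b)} By \eqref{eq:bal}, it suffices to show that all margins equal one, since then $Z=S\otimes1_n^T$. Let $a_c$ be the rows of $A$, and let $\pi_c$ be the point nearest to $a_c$ in the convex hull of the other rows. The solution in (a) is $h_c=(a_c-\pi_c)/|a_c-\pi_c|^2$. This settles $K=2$.

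For $K=3$, the rows form a nondegenerate triangle centered at zero. If no angle is obtuse, each $\pi_c$ is the foot of an altitude, and all margins equal one. Suppose instead that the angle at $a_1$ is obtuse. In suitable orthonormal coordinates on the plane of the triangle,
\[
a_1-\pi_1=\eta(0,1),\qquad a_2-\pi_1=\eta(-u,0),\qquad a_3-\pi_1=\eta(v,0),
\]
with $\eta,u,v>0$ and $uv>1$. Moreover $\pi_2=\pi_3=a_1$. We have $A^TA=\frac13\sum_{c<c'}(a_c-a_{c'})(a_c-a_{c'})^T$ and $W_1W_1^T=n\sum_ch_ch_c^T$. Therefore
\begin{align*}
(A^TA)_{11}-(A^TA)_{22}&=\tfrac{\eta^2}{3}\big[(u+v)^2+u^2+v^2-2\big]>0,\\
(W_1W_1^T)_{11}-(W_1W_1^T)_{22}&=\frac{n}{\eta^2}\Big[-1+\frac{u^2-1}{(1+u^2)^2}+\frac{v^2-1}{(1+v^2)^2}\Big]<0,
\end{align*}
because each fraction in the last bracket is at most $1/8$. Taking a positive power of a positive definite $2\times2$ matrix multiplies its traceless part by a positive scalar. These opposite signs thus contradict \eqref{eq:bal}.

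\textbf{(c)} Let $\mathcal F$ be the set of logit matrices with $Z=SZ$ and all margins at least one. Put $\Phi(Z)=\sum_i\sigma_i(Z)^{2/L}$. For parameters with smallest margin $\mu>0$, let $\hat Z=SW_{L:1}/\mu\in\mathcal F$. When $\cL<\log2$, we have $\mu\geq\tilde\gamma\|\theta\|^L$. H\"older's inequality for Schatten norms and the AM--GM inequality then give
\[
L\Phi(\hat Z)\leq\|\theta\|^2\mu^{-2/L}\leq\tilde\gamma^{-2/L}.
\]
Let $Z_0\in\mathcal F$ have smallest margin one. Its singular value decomposition gives a balanced factorization $\theta_0$ with $\|\theta_0\|^2=L\Phi(Z_0)$. Along $R\theta_0$, the right side above tends to $L\Phi(Z_0)$ as $R\to\infty$. By Fact~\ref{fact:ll}, for each $\eps>0$ there is therefore a nonempty open set of initializations with $\cL<\log2$ and
\begin{equation}\label{eq:basin}
\|\hat Z(0)-Z_0\|_F<\eps,\qquad\Phi(\hat Z(t))<\Phi(Z_0)+\eps\quad(t\geq0).
\end{equation}

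First take $Z_0=S\otimes1_n^T$. On centered matrices, $\Phi$ is smooth near $Z_0$, and $\nabla\Phi(Z_0)$ is a positive multiple of $Z_0$. The margins are linear coordinates on this space, and $\langle Z_0,Z-Z_0\rangle=K^{-1}\sum_{i,c}(\mu_{ic}-1)$. So on a small ball in $\mathcal F$ around $Z_0$, both $\Phi(Z)-\Phi(Z_0)$ and $\langle\nabla\Phi(Z),Z-Z_0\rangle$ are at least a positive constant times $\|Z-Z_0\|_F$. For small $\eps$, \eqref{eq:basin} keeps $\hat Z(t)$ in this ball. At a KKT point in the ball, \eqref{eq:bal} gives $\Lambda=\frac L2\nabla\Phi(Z)$, while complementary slackness gives $\langle\Lambda,Z-Z_0\rangle=0$. Hence $Z=Z_0$.

Next let $Z_0$ minimize $\Phi$ among the matrices in $\mathcal F$ of rank at most two. Such matrices exist, as one sees by placing the classes on a regular polygon. Truncating $Z\in\mathcal F$ to rank two changes each margin by at most $\sqrt2\sigma_3(Z)$. Since $2/L<1$, there is $\tau>0$ such that, whenever $\sigma_3\leq\tau$,
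\[
\Phi(Z)\geq\sigma_3^{2/L}+(1-\sqrt2\sigma_3)^{2/L}\Phi(Z_0)\geq\Phi(Z_0)+\tfrac12\sigma_3^{2/L}.
\]
For $\eps<\frac12\tau^{2/L}$, \eqref{eq:basin} and continuity give $\sigma_3(\hat Z(t))<\tau$ for all $t$. At the limit, \eqref{eq:bal} gives $u^T\Lambda v=\sigma^{2/L-1}$ for every singular triple $(\sigma,u,v)$ with $\sigma>0$. Hence
\[
\sigma^{2/L-1}\leq\sqrt2\sum_{i,c}\lambda_{ic}=\sqrt2\,\langle\Lambda,Z\rangle=\sqrt2\,\Phi(Z).
\]
The nonzero singular values are thus bounded below independently of small $\tau$. Taking $\tau$ below this bound forces $\sigma_3=0$. A rank-one matrix separates at most two classes, so the limit has rank two. Since $K-1\geq3$, it does not have deep NC. \qed

\end{document}
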